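# The Query Cost of a Regret Guarantee in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits in which a reward is seen only when it is queried. It is known that consistent strategies need $\omega(\ln T)$ queries if several arms are optimal. We ask how many queries are needed to keep a given finite-time regret bound $\sum_a\psi(\Delta_a)$, and prove a lower bound for each instance and horizon. When $\psi$ is polynomial in the gap, one strategy attains it up to a constant factor, simultaneously over instances and without weakening the regret bound. For the UCB-type bound $\psi(\Delta)=C\ln T/\Delta$, a tie costs $\Theta(T/\ln T)$ queries, whatever the number of optimal arms, and no instance costs more. With many optimal arms and large $C$, the cost approaches $(2/e)\,T/(C\ln T)$.

## 1 Introduction

A bandit agent is usually assumed to see every reward it earns. Merlis, Efroni and Mannor (2021) studied an agent that must ask for each observation, and found a dichotomy. With a unique optimal arm, $O(\ln T)$ queries suffice. With tied optimal arms, every consistent strategy needs $\omega(\ln T)$.

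Their algorithm, BuFALU, shows that this lower bound cannot be raised under consistency alone. However, consistency says nothing about regret at a given horizon, and users generally want a bound that does.

**Example 1 (Audited translations).** A service routes documents to one of several translation engines and pays experts to grade some outputs. It has promised a regret bound that holds whatever the engines' qualities. If two engines happen to be equally good, how many outputs must be graded?

We determine the number of queries that such a promise requires. Table 1 shows the answer for tied instances.

*Lower bounds.* Section 4 assigns a query complexity $Q$ to each regret guarantee, instance and horizon. Every strategy with that guarantee makes at least $Q/4$ queries in expectation.

*Upper bounds.* Section 5 gives a strategy that knows the horizon, keeps the same guarantee and makes $O(Q)$ queries. The constant does not depend on the number of arms, the gaps or the horizon. We also attain the constant $2/e$, and give an anytime strategy that matches $Q$ on each fixed instance for large $T$.

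**Table 1.** Expected queries on a fixed instance with $m\ge2$ optimal arms, for large $T$. Here $C$ is a large constant, $0<\alpha<1$ and $\beta>0$. The lower bound of Merlis et al. for such an instance is $\omega(\ln T)$ in every row.

| Regret allowed per suboptimal arm | Bound for BuFALU | Optimal order |
|---|---|---|
| $C\ln T/\Delta$ | $T$ | $T/\ln T$ |
| $C\ln T/\Delta+\Delta^{1-2/\alpha}$ | $mT^\alpha\ln T$ | $m^{1-\alpha}T^\alpha$ |
| $C\ln T/\Delta+\exp(\Delta^{-\beta})$ | $m(\ln T)^{1+2/\beta}$ | $m(\ln T)^{1+2/\beta}$ |

**Related Work.** The closest work is Merlis et al. (2021). Efroni et al. (2021) showed that a hard budget $B$ forces worst-case regret of order $T\sqrt{K/B}$. This already implies that a UCB-type guarantee needs a hard budget of order $T/\ln T$. It does not identify the cost of a given instance or show that this budget suffices. Seldin et al. (2014) and Tucker et al. (2023) study worst-case regret with paid observations. Qin and Russo (2024) study the asymptotic tradeoff between regret and experiment length with a unique best arm. Ji et al. (2026) study multiple optimal arms when all rewards are observed.

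Our lower bounds use the standard change-of-measure method, in the form given by Garivier et al. (2019). The main work is to show that the resulting bound is attainable with no extra factor. The analogous statement fails in fixed-confidence best-arm identification, where iterated-logarithm and gap-entropy terms appear (Farrell, 1964; Chen et al., 2017).

Our algorithm borrows three ideas. Elimination against a near-best arm found by Median Elimination (Even-Dar et al., 2006) is due to Karnin et al. (2013). Lowering the confidence at finer scales is due to Auer and Ortner (2010). Tuning the confidence to the other arms' gaps is due to Lattimore (2018), whose regret bounds contain essentially the same sum over arms as $Q$ does when $\psi\propto1/\Delta$.

## 2 Setting

There are $K\ge2$ arms. Arm $a$ has rewards $\mathcal N(\mu_a,1)$ with $\mu_a\in[0,1]$. Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. The set of optimal arms is $\mathcal A_*$, its size is $m$, and $a^*$ is a fixed member of it.

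In each round the agent plays an arm and decides, before seeing the reward, whether to query it. By round $T\ge3$, arm $a$ has been played $n_T(a)$ times and queried $n_T^q(a)$ times. We write
$$B^q(T)=\sum_a n_T^q(a),\qquad \mathrm{Reg}(T)=\sum_a\Delta_a\,\mathbb E[n_T(a)].$$

**Definition 1.** A *guarantee* is a nonincreasing function $\psi:(0,1]\to(0,\infty)$, which may depend on $T$. A strategy *meets* $\psi$ at horizon $T$ if, on every instance,
$$\mathrm{Reg}(T)\le\Psi:=\sum_{a\notin\mathcal A_*}\psi(\Delta_a).$$
For $p\ge1$, the guarantee is *$p$-regular* if $x\psi(x)$ is nonincreasing and $x^p\psi(x)$ is nondecreasing.

Lower bounds need room to raise an arm above $\mu^*$. We therefore measure query complexity on *interior* instances, meaning those with $\mu^*\le1/2$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $p$, and $\ln_+=\max\{\ln,0\}$.

## 3 Failures of Existing Approaches

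**Tuning BuFALU.** BuFALU takes a tolerance sequence $\epsilon(t)$. Its regret bound contains the term $\Delta\cdot|\{t\le T:\epsilon(t)\ge\Delta\}|$, and its query bound at ties is of order $m\max_{t\le T}\ln t/\epsilon(t)^2$. For the former to be $O(\ln T/\Delta)$ at all gaps, some $t\ge T/2$ must have $\epsilon(t)^2=O(\ln T/T)$. The query bound is then at least linear.

**Thinning a standard algorithm.** One can run UCB, repeat each action $k$ times and query once per block. This divides the queries by $k$, but multiplies the logarithmic regret bound by about $k$.

## 4 Lower Bounds

### 4.1 Finite-Time Lower Bounds

Suppose that one arm is secretly better than the apparent optimum by $x$. Missing it costs regret $Tx$, while the guarantee allows at most
$$A(x)=\sum_{b=1}^K\psi(\Delta_b+x).$$
We call $A(x)$ the *allowance*. The ratio $A(x)/(Tx)$ is the probability with which the agent can afford to miss the arm. For an interior instance, define
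$$Q_a=\sup_{\substack{\Delta_a\le x\le1/2\\x>0}}\frac1{x^2}\ln_+\frac{Tx}{4A(x)},\qquad Q=\sum_{a\ne a^*}Q_a .$$

**Theorem 1.** If a strategy meets a guarantee $\psi$ at horizon $T$, then $\mathbb E[B^q(T)]\ge Q/4$ on every interior instance.

All proofs for this section are in Appendix A. The strategy may know $T$, and it may be designed to favor the instance on which its queries are counted.

### 4.2 Lower Bounds for Tied Arms

For a regular guarantee and $T\ge m\psi(1)$, let $\xi\in(0,1]$ solve $m\psi(\xi)=T\xi$. This is the accuracy to which tied arms must be compared.

**Proposition 2.** Let $\psi=\psi_T\ge1$ be $p$-regular, with $\psi_T(1)=T^{o(1)}$. On each fixed interior instance, for all large $T$,
$$Q\asymp\sum_{a\notin\mathcal A_*}\frac{\ln T}{\Delta_a^2}+\frac{m-1}{\xi^2}.$$

**Example 2 (Regret profiles).** Fix an interior instance with $m\ge2$.

1. If $\psi(x)=C\ln T/x$, then $\xi^2=mC\ln T/T$. The number of optimal arms cancels, and $Q\asymp T/(C\ln T)$.
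2. If $\psi(x)=C\ln T/x+x^{1-2/\alpha}$, then $\xi\sim(m/T)^{\alpha/2}$ and $Q\asymp m^{1-\alpha}T^\alpha$.
3. The guarantee $\psi(x)=C\ln T/x+\exp(x^{-\beta})$ is not regular, but Theorem 1 applies. At $x=(2/\ln T)^{1/\beta}$ we have $A(x)=T^{1/2+o(1)}$, so $Q=\Omega(m(\ln T)^{1+2/\beta})$. BuFALU with $\epsilon(t)=(\ln t)^{-1/\beta}$ and Gaussian confidence intervals matches this (Merlis et al., Theorem 3).

In the third profile, $O((\ln T)^{s})$ queries with $s>1$ require $\beta\ge2/(s-1)$. The scarce-querying lower bound of Merlis et al. gives the exponent $2/s$. So in this regime their algorithm is optimal and their lower bound can be raised.

For the first profile we can also identify the constant. Let $\mathrm{kl}$ denote the Bernoulli relative entropy.

**Proposition 3.** Let $f=C\ln T$, and fix an interior instance with $m\ge4$. Strategies that meet $f/x$ satisfy
$$\liminf_{T\to\infty}\frac fT\,\mathbb E[B^q(T)]\ge\frac2e\,(1-m^{-1/2})\,\mathrm{kl}(1-m^{-1/2},1/e).$$
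The right-hand side tends to $2/e$ as $m\to\infty$.

Analyses of UCB usually bound each arm's plays separately. That stronger promise can cost more, even without a tie.

**Proposition 4.** Let $T\ge8Kf$. Suppose that $\mathbb E[n_T(a)]\le f/\Delta_a^2$ for every suboptimal arm of every instance. Then some instance with a unique optimal arm has $\mathbb E[B^q(T)]\ge T\ln(K/2)/(16f)$.

## 5 Upper Bounds

The lower bound suggests testing at accuracy $x$ with an error probability that is a power of $A(x)/(Tx)$. There are two obstacles. First, $A(x)$ is unknown. Second, arms that look tied may be exactly optimal, in which case they add nothing to $\Psi$.

We estimate the allowance from the accuracies at which arms are dropped. To handle exact ties, we use the following test, in which a mistake affecting many arms is much rarer than a mistake affecting one.

> **Algorithm 1: $\mathrm{Sift}(S,r,y,\gamma)$**, with leader $r\in S$ and $L=\ln(1/\gamma)\ge1$.
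>
> If $|S|=1$, return $(S,r)$ without querying. Otherwise, use fresh samples in each step.
>
> 1. Let $g=\lceil\ln|S|/L\rceil$. Split $S$ into $\lceil|S|/g\rceil$ groups of size at most $g$. Run Median Elimination on each group with accuracy $y$ and error probability $\gamma$. The *finalists* are $r$ and the group winners.
> 2. Query each finalist $\lceil2(L+3\ln|S|)/y^2\rceil$ times. Let $r'$ have the largest average, and call that average $\theta$.
> 3. Query each arm of $S$ exactly $\lceil2L/y^2\rceil$ times. Let $S'$ consist of $r'$ and all arms with average at least $\theta-3y$. Return $(S',r')$.

Let $y_j=2^{-j}$, and let $M\ge1$ be a large constant depending on $p$.

> **Algorithm 2: Allowance-Driven Elimination (ADE).** Start with $S_1=[K]$ and any leader $r_0$. For stages $j=1,2,\dots$:
>
> 1. Set $z_b=y_j$ for $b\in S_j$. Dropped arms keep their last value of $z_b$. Compute
> $$\hat A_j=\sum_{b=1}^K\psi(z_b),\qquad \delta_j=\frac{\hat A_j}{MTy_j}.$$
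> 2. If $\delta_j>1$, set $J=j$ and stop querying.
> 3. Otherwise let $(S_{j+1},r_j)=\mathrm{Sift}(S_j,r_{j-1},y_j,\gamma_j)$, where $\gamma_j=\delta_j^{4p+1}/100$.
>
> If $|S_J|\psi(y_J)\ge\hat A_J/4$, draw $\hat a$ uniformly from $S_J$. Otherwise let $\hat a=r_{J-1}$. Play $\hat a$ in all remaining rounds.

**Theorem 5.** For each $p\ge1$ there are constants $M$ and $C_0$ with the following property. If $\psi$ is $p$-regular and $\psi(x)\ge C_0\ln T/x$, then:

1. ADE meets $\psi$ at horizon $T$.
2. On every instance, $B^q(T)\lesssim T/\psi(1)$ almost surely.
3. On every interior instance, $\mathbb E[B^q(T)]\lesssim K+Q$. If $T\ge24K\psi(1/2)$, then $\mathbb E[B^q(T)]\lesssim Q$.

For $T\le K\psi(1)$, uniform play meets $\psi$ with no queries. The condition in part 3 therefore omits only a constant-factor range of nontrivial horizons.

Adding a sequential test to ADE attains the constant in Proposition 3.

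**Theorem 6.** For each $\eta>0$ there is $c_\eta$ such that the following holds for every $K$ and every $C\ge c_\eta$. For all large $T$ there is a strategy meeting $C\ln T/x$, and on each fixed instance with $m\ge c_\eta$ these strategies satisfy
$$\limsup_{T\to\infty}\frac{C\ln T}{T}\,\mathbb E[B^q(T)]\le\frac2e+\eta.$$

Finally, the orders in Proposition 2 do not require knowing the horizon.

**Theorem 7.** Let $(\psi_t)_{t\ge3}$ be $p$-regular, with $\psi_t(x)\ge C_0\ln t/x$ for a large enough $C_0=C_0(p)$. Suppose that $\psi_t(x)$ is nondecreasing in $t$ and $\psi_t(x)/t$ is nonincreasing in $t$. One strategy meets $\psi_T$ at every $T\ge3$ and, whenever $T\ge m\psi_T(1)$, satisfies
$$\mathbb E[B^q(T)]\lesssim T_0+\sum_{a\notin\mathcal A_*}\frac{\ln T}{\Delta_a^2}+\frac{m-1}{\xi^2},$$
where $T_0$ depends only on $K$.

The proofs are in Appendix B. Those of Theorems 5 and 7 use only sub-Gaussian tails, so they also cover rewards in $[0,1]$.

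### 5.1 Discussion and Comparisons

Theorems 1 and 5 show that ADE is instance optimal. Under their conditions, no strategy with the same guarantee can beat its expected queries by more than a constant factor, even on one interior instance. This includes near-ties and instances where $K$ grows with $T$.

For the UCB-type guarantee, ADE observes an $O(1/\ln T)$ fraction of the rewards on every sample path, for every $K$. Proposition 4 shows that this requires pooling the allowance across arms. With $K\approx\sqrt T$, separate bounds on each arm's plays would force a constant fraction of rounds to be queried.

Pooling also means that adding bad arms can reduce $Q$. Let $n=T/(C\ln T)$. Two tied arms alone have $Q\asymp n$. Adding $n^{2/3}$ arms with gap $1/2$ gives $A(x)\ge n^{2/3}C\ln T$, and hence $Q\lesssim n^{2/3}\ln n$.

## 6 Summary and Future Work

We determined, up to constants, the number of queries needed to keep a regular gap-dependent regret bound. Under a UCB-type bound, the dichotomy between unique and tied optimal arms is between $\ln T$ and $T/\ln T$.

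Three questions remain open. Our anytime strategy matches $Q$ only once $T$ is large for the given instance, and we do not know whether a uniform match is possible. For non-regular guarantees, the lower bound holds but we have no general matching strategy. Finally, our $C_0$ is large, and the best query constant for small $m$ is unknown.

## References

- P. Auer and R. Ortner. UCB revisited. *Periodica Mathematica Hungarica*, 2010.
- L. Chen, J. Li and M. Qiao. Towards instance optimal bounds for best arm identification. *COLT*, 2017.
- Y. Efroni, N. Merlis, A. Saha and S. Mannor. Confidence-budget matching for sequential budgeted learning. *ICML*, 2021.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.
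- A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next. *Mathematics of Operations Research*, 2019.
- K. Ji, Q. Di, Q. Zhao, H. Zhao and Q. Gu. Bandits with multiple optimal arms: minimax regret and non-adaptivity. arXiv:2609.38659, 2026.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- T. Lattimore. Refining the confidence level for optimistic bandit strategies. *JMLR*, 2018.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- N. Merlis, Y. Efroni and S. Mannor. Query-reward tradeoffs in multi-armed bandits. arXiv:2110.05724, 2021.
- C. Qin and D. Russo. Optimizing adaptive experiments. arXiv:2402.10592, 2024.
- Y. Seldin, P. Bartlett, K. Crammer and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.
- A. Tucker, C. Biddulph, C. Wang and T. Joachims. Bandits with costly reward observations. *UAI*, 2023.
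- A. Wald. *Sequential Analysis*. Wiley, 1947.

## A Lower Bounds

We use the inequality of Garivier et al. (2019), extended to queried rewards by Efroni et al. (2021). For mean vectors $\mu,\lambda$ and any $[0,1]$-valued function $Z$ of the history up to $T$,
$$\sum_a\mathbb E_\mu[n_T^q(a)]\frac{(\mu_a-\lambda_a)^2}{2}\ge\mathrm{kl}(\mathbb E_\mu Z,\mathbb E_\lambda Z).\tag{1}$$
If $\mathbb E_\mu Z\ge1/2$ and $\mathbb E_\lambda Z\le d$, the right-hand side is at least $\frac12\ln_+\frac1{4d}$. This is trivial for $d\ge1/4$. Otherwise it follows from monotonicity and $\mathrm{kl}(1/2,d)=\frac12\ln\frac1{4d(1-d)}$.

### A.1 Proof of Theorem 1

All arms but at most one have $\mathbb E_\mu[n_T(a)]\le T/2$. Take such an arm and a positive $x\in[\Delta_a,1/2]$. Form $\lambda$ by raising its mean to $\mu^*+x$, and let $Z=1-n_T(a)/T$.

Under $\lambda$, each arm $b\ne a$ has gap $\Delta_b+x$. The guarantee therefore gives
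$$Tx\,\mathbb E_\lambda Z\le A(x).\tag{2}$$
Since $(\Delta_a+x)^2/2\le2x^2$, inequality (1) yields $\mathbb E_\mu[n_T^q(a)]\ge Q_a/4$. The largest $Q_a$ is $Q_{a^*}$, so summing over any $K-1$ arms gives at least $Q/4$. ∎

### A.2 Proofs of Propositions 2–4

*Proposition 2.* For a suboptimal arm, $A\ge1$ gives $Q_a\le\ln T/\Delta_a^2$. Choosing $x=\Delta_a$ gives $Q_a\ge(1-o(1))\ln T/\Delta_a^2$.

For an optimal arm, use $A(x)\ge m\psi(x)$. Values $x\le\xi$ contribute zero, and for $x>\xi$ regularity gives $Tx/A(x)\le(x/\xi)^{p+1}$. Hence $Q_a\lesssim\xi^{-2}$.

Conversely, $\xi^{p+1}\le m\psi(1)/T\to0$. Regularity then gives $\Psi\le m\psi(\xi)=T\xi$ for large $T$. So $A(24\xi)\le2T\xi$, and choosing $x=24\xi$ gives $Q_a\ge(24\xi)^{-2}$. ∎

*Proposition 3.* Take $x^2=emf/T$. Then $A(x)/(Tx)\le1/e+\Psi/(Tx)=1/e+o(1)$. At least $m-\sqrt m$ optimal arms have $\mathbb E_\mu[n_T(a)]\le T/\sqrt m$. For each of them, (1) and (2) give
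$$\mathbb E_\mu[n_T^q(a)]\ge\frac2{x^2}\,\mathrm{kl}\big(1-m^{-1/2},\,1/e+o(1)\big).$$
Sum over these arms. ∎

*Proposition 4.* Let $\Delta^2=2Kf/T\le1/4$ and $\mu=(\Delta,0,\dots,0)$. With $Z=n_T(1)/T$, the assumption gives $\mathbb E_\mu Z\ge1/2$. After raising any arm $a\ne1$ to $2\Delta$, it gives $\mathbb E_\lambda Z\le1/(2K)$. By (1), $\mathbb E_\mu[n_T^q(a)]\ge\ln(K/2)/(4\Delta^2)$. Sum over the $K-1\ge K/2$ such arms. ∎

## B Upper Bounds

Hidden constants in this appendix do not depend on $M$ unless stated. We write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

### B.1 Properties of Sift

On $g$ arms, Median Elimination makes $O(g\ln(1/\gamma)/y^2)$ queries. With probability at least $1-\gamma$, it returns an arm within $y$ of the best of them (Even-Dar et al., 2006, Theorem 10). The proof uses only Hoeffding's tail bound, so it applies to our rewards after a change of constants.

In a call to Sift, let $\zeta$ be the largest absolute error among the finalists' averages in step 2. The call *fails* if $\zeta>y$, or if Median Elimination errs on the group containing a fixed best arm of $S$. An arm is *misread* if its average in step 3 has absolute error above $y$. A call on a singleton has $\zeta=0$, never fails and misreads nothing.

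**Lemma 8.** A call with $y\le1$ has the following properties.

1. It makes $\lesssim(|S|-1)L/y^2$ queries in total, and $\lesssim(L+\ln|S|)/y^2$ to any one arm.
2. For $u\ge1$, $\Pr(\zeta>uy)\le2\gamma^{u^2}/|S|^2$. The call fails with probability at most $2\gamma$. Arms are misread independently, each with probability at most $2\gamma$.
3. If $\zeta\le y$, every arm of $S$ with $\Delta_b\le y$ that is not misread is kept.
4. If $a^*\in S$ and the call does not fail, then $\Delta_{r'}\le3y$, and every arm with $\Delta_b>6y$ that is not misread is dropped.
5. Always, $\Delta_{r'}\le\Delta_r+2\zeta$.

*Proof.* Singletons are immediate, so let $|S|\ge2$. We have $g\le|S|$ and $gL\le L+\ln|S|\le2gL$, and there are at most $3|S|/g$ finalists. This gives part 1.

An average of $n$ rewards has error above $uy$ with probability at most $2e^{-nu^2y^2/2}$. A union bound over the finalists gives part 2.

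For part 3, $\theta\le\mu^*+y$, while the arm's average is at least $\mu^*-2y$.

For part 4, some finalist has gap at most $y$, so $\theta\ge\mu^*-2y$ and $\mu_{r'}\ge\mu^*-3y$. An arm with $\Delta_b>6y$ that is not misread has average below $\mu^*-5y\le\theta-3y$.

Part 5 holds because $r$ is a finalist. ∎

A *chain* is a sequence of calls with accuracies $y_1,y_2,\dots$, starting from $S_1=[K]$, each applied to the previous output with fresh samples. We require that $\gamma_j$ is determined by the earlier calls and that $\sum_j\gamma_j\le1/50$ always.

A call is *bad for $b$* if it fails, misreads $a^*$ or misreads $b$. Given the earlier calls, this has probability at most $6\gamma_j$. For suboptimal $b$, let $j_b$ be the first $j$ with $6y_j<\Delta_b$. Then $y_{j_b}\ge\Delta_b/12$.

**Lemma 9.** In a chain:

1. If a suboptimal arm $b$ is in $S_{j_b+1}$, one of the first $j_b$ calls is bad for $b$.
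2. The probability that fewer than $m/2$ optimal arms ever remain is $\lesssim m^{-2}$.

*Proof.* If none of those calls is bad, Lemma 8(3) keeps $a^*$ and Lemma 8(4) drops $b$. This proves part 1.

For part 2, the probability that some call with $|S|\ge m/2$ has $\zeta>y_j$ is at most $8/(50m^2)$. Outside this event, more than half of the optimal arms can be lost only if the number $X$ of misreadings of optimal arms exceeds $m/2$. Given the past, call $j$ multiplies $e^X$ by at most $\exp(2(e-1)m\gamma_j)$ in expectation. Hence $\mathbb Ee^X\le e^{m/10}$, and $\Pr(X>m/2)\le e^{-0.4m}$. ∎

### B.2 Proof of Theorem 5

Let the stages run to completion even if they need more than $T$ rounds. The regret is at most the expected regret of all their queries plus $T\,\mathbb E\Delta_{\hat a}$.

Since $\hat A_j$ is nondecreasing, $\delta_{j+1}\ge2\delta_j$. Also $\delta_j\le1$ for $j<J$. Therefore
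$$\sum_{j<J}\delta_j\le2,\qquad y_i\le2y_j/\delta_i\quad\text{for }i<J\text{ and }i\le j\le J.\tag{3}$$
In particular, the calls form a chain.

Let $W_b$ be the largest $1/\delta_j$ over calls that are bad for $b$, with $W_b=1$ if there are none. Then
$$\mathbb EW_b^{4p}\le1+\mathbb E\sum_{j<J}6\gamma_j\delta_j^{-4p}\le2.\tag{4}$$
Write $z_{b,j}$ for the value of $z_b$ at stage $j$, and $z_b$ for its final value. The next lemma bounds the effect of all errors in terms of $W_b$.

**Lemma 10.** For every arm $b$ and every $j\le J$,
$$z_b\ge\frac{\Delta_b}{24W_b},\qquad z_{b,j}\le2W_b(\Delta_b+y_j).$$

*Proof.* The first bound is clear if $b$ is optimal or $z_b\ge y_{j_b}$. Otherwise Lemma 9 gives a call $i\le j_b$ that is bad for $b$. By (3), $z_b\ge y_J\ge\delta_iy_i/2\ge\Delta_b/(24W_b)$.

The second bound is clear if $b\in S_j$. Otherwise $z_{b,j}=y_i$, where $i<j$ is the stage that dropped $b$. By Lemma 8(3), either $y_i<\Delta_b$ or call $i$ was bad for $b$. In the latter case, (3) gives $y_i\le2W_by_j$. ∎

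**Regret of the queries.** We have $\delta_1\ge K/(MT)$. So if any call is made, both $K$ and every $1/\delta_j$ are at most $MT$. By Lemmas 8(1) and 10, a suboptimal arm $b$ receives
$$\lesssim\ln(MT)/z_b^2\lesssim W_b^2\ln(MT)/\Delta_b^2$$
queries. By (4), the expected regret of all queries is
$$\lesssim\ln(MT)\sum_{b\notin\mathcal A_*}1/\Delta_b.\tag{5}$$

**Regret of the final arm.** Define
$$V=\sum_{b\notin\mathcal A_*}\psi(z_b)\max\{1,\Delta_b/z_b\}.$$
By regularity and Lemma 10, the term for $b$ is at most $\psi(\Delta_b)(24W_b)^{p+1}$. Minkowski's inequality and (4) give $\|V\|_2\lesssim\Psi$.

The stopping rule gives $T<\hat A_J/(My_J)$. If $\hat a$ is drawn uniformly, its conditional expected regret is at most
$$\frac T{|S_J|}\sum_{b\in S_J}\Delta_b\le\frac4M\sum_{b\in S_J}\psi(y_J)\frac{\Delta_b}{y_J}\le\frac{4V}M.$$

Otherwise $\hat a=r:=r_{J-1}$ and $|S_J|\psi(y_J)<\hat A_J/4$. We always have $\hat A_J\le V+m\psi(y_J)$. If $|S_J|\ge m/2$, these two inequalities give $\hat A_J\le2V$. Also $\psi(y_J)\Delta_r/y_J\le V$, because $r\in S_J$. Thus, whatever the size of $S_J$,
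$$T\Delta_r\le\frac VM\Big(\frac{2\Delta_r}{y_J}+m\,\mathbf 1\{|S_J|<m/2\}\Big).\tag{6}$$
The second term in parentheses has bounded second moment by Lemma 9(2).

To bound the first, let $i$ be the first call that is bad for $a^*$, with $i=J$ if there is none. Then $y_i\le2W_{a^*}y_J$ by (3). Also $\Delta_{r_{i-1}}\le6y_i$, by Lemma 8(4) if $i>1$ and trivially if $i=1$. Put $u_j=(\zeta_j/y_j-1)_+$. Lemma 8(5) and (3) give
$$\Delta_r\le6y_i+2\sum_{i\le j<J}(1+u_j)y_j\le y_J\Big(20W_{a^*}+4\sum_{j<J}\frac{u_j}{\delta_j}\Big).$$
By Lemma 8(2), the conditional second moment of $u_j$ is at most $\int_0^\infty v\,\gamma_j^{(1+v)^2}dv\le\gamma_j$. Cauchy–Schwarz and (3) now give
$$\mathbb E\Big(\sum_{j<J}\frac{u_j}{\delta_j}\Big)^2\le2\,\mathbb E\sum_{j<J}\frac{\gamma_j}{\delta_j^3}\le1.$$
So $\|\Delta_r/y_J\|_2\lesssim1$. Applying Cauchy–Schwarz to (6), and including the uniform case, we obtain
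$$T\,\mathbb E\Delta_{\hat a}\lesssim\Psi/M.\tag{7}$$
Choose $M$ so that (7) is at most $\Psi/2$, and then $C_0$ so that (5) is at most $\Psi/2$. This proves part 1.

**Almost-sure query bound.** Since $\psi(y)\ge\psi(1)/y$, we have $|S_j|/y_j^2\le MT\delta_j/\psi(1)$. The number of queries in stage $j$ is therefore
$$\lesssim\frac{MT}{\psi(1)}\,\delta_j\big(1+\ln(1/\delta_j)\big).\tag{8}$$
The $\delta_j$ at least double and remain at most $1$, so the total is $\lesssim MT/\psi(1)$. This proves part 2.

**Expected query bound.** In this step constants may depend on the chosen $M$. Put $L_j=\ln(1/\gamma_j)$. By Lemma 8(1), it suffices to show, for each $a\ne a^*$, that
$$\mathbb E\sum_{j<J:\,a\in S_j}\frac{L_j}{y_j^2}\lesssim1+Q_a.\tag{9}$$

We compare $\delta_j$ with the deterministic number $d_j=A(y_j)/(MTy_j)$. By Lemma 10 and regularity, $\delta_j\ge d_j/Y_j$ for $j\le J$, where
$$\frac1{Y_j}=\sum_b\frac{\psi(\Delta_b+y_j)}{A(y_j)}(2W_b)^{-p}.$$
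The weights in this sum are deterministic and add to one. Hence $Y_j\ge1$, and Jensen's inequality with (4) gives $\mathbb EY_j^3\lesssim1$.

Let $h$ be the first index with $d_h\ge1$ or $y_h\le\Delta_a$, and set $\Lambda=1+\ln_+(1/d_h)$.

For $j\le h$, regularity gives $d_j\ge2^{-(p+1)(h-j)}d_h$. Thus $L_j\lesssim\Lambda+(h-j)+\ln Y_j$, and these stages contribute $\lesssim\Lambda/y_h^2$ to (9).

For $h<j<J$, we have $L_j\le L_h\lesssim\Lambda Y_h$. These stages contribute $\lesssim\Lambda Y_h/z_a^2$ to the sum. There are two cases:

- If $y_h\le\Delta_a$, Lemma 10 gives $z_a\ge y_h/(24W_a)$.
- If $d_h\ge1$, then (3) gives $z_a\ge y_J\ge y_h/(2Y_h)$.

Since $\mathbb E[Y_h(W_a^2+Y_h^2)]\lesssim1$, the expected contribution is again $\lesssim\Lambda/y_h^2$.

It remains to compare $\Lambda/y_h^2$ with $Q_a$. Let $x=\min\{24My_h,1/2\}$. The minimality of $h$ gives $x\ge\Delta_a$.

- If $x<1/2$, then $h\ge2$ and $d_{h-1}<1$. So $Tx/(4A(x))\ge3/d_{h-1}\ge e^\Lambda$, and $Q_a\gtrsim\Lambda/y_h^2$.
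- If $x=1/2$, then $y_h\gtrsim1$ and $\Lambda\le1+\ln_+(1/d_1)\lesssim1+Q_a$.

This proves (9). Finally, if $T\ge24K\psi(1/2)$, the choice $x=1/2$ gives $Q_a\ge4$ for every arm, so $Q\ge K$. ∎

### B.3 Proof of Theorem 6

Let $f=C\ln T$, $\psi(x)=f/x$ and $0<\varepsilon\le1/10$. Take $M=c/\varepsilon$, where $c$ is a large absolute constant, so that (7) is at most $\varepsilon\Psi$.

**The strategy.** Run ADE with $p=1$. Pause at the first stage $j$ with $\delta_j>\varepsilon/M$, before its call, and let $s=|S_j|$. If $s\psi(y_j)<\hat A_j/4$, resume ADE. Otherwise put $x^2=e(1-4\varepsilon)sf/T$ and run the following one-sided sequential test (Wald, 1947) with fresh samples.

1. Draw $r$ uniformly from $S_j$. Query it $\lceil\varepsilon^{-4}x^{-2}\rceil$ times, and let $\theta$ be its average.
2. Take the other arms of $S_j$ in turn. Query each until its running sum of (reward $-\,\theta-x/2$) is at most $-1/x$. The arm is then *cleared*.
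3. If all are cleared within $(2+10\varepsilon)s/x^2$ queries in total, play $r$ in all remaining rounds without querying. Otherwise abandon the test at that limit and resume ADE.

We define $V$ and $W_b$ from the completed run of ADE. Whenever the test is run,
$$\frac Ts\le\frac{4\psi(y_j)}{\varepsilon y_j}.\tag{10}$$

**Regret.** A unit-variance Gaussian walk with drift $d$ ever falls to $-1/x$ or below with probability at most $e^{-2d/x}$. For $d>0$ this follows from the exponential martingale, and for $d\le0$ it is trivial.

Suppose $a^*\in S_j$ and $r$ is suboptimal. Averaging over $\theta$, the probability of clearing $a^*$ is at most
$$e^{2\varepsilon^4}e^{1-2\Delta_r/x}\le e^\varepsilon\frac{x^2}{e\Delta_r^2},$$
where we used $u\le e^{u-1}$ with $u=\Delta_r/x$. Committing to $r$ therefore has expected regret at most
$$\frac Ts\sum_{r\notin\mathcal A_*}\frac{e^\varepsilon x^2}{e\Delta_r}=e^\varepsilon(1-4\varepsilon)\Psi\le(1-3\varepsilon)\Psi.$$

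If $a^*\notin S_j$, then (10) bounds this regret by $4V/\varepsilon$. That event has probability $\lesssim(\varepsilon/M)^5$. By Cauchy–Schwarz, its contribution is at most $\varepsilon\Psi$ for large $c$.

By (10) and Lemma 10, the test queries a suboptimal arm $b$ at most $c_{K,\varepsilon}W_b^2/\Delta_b^2$ times, for a constant $c_{K,\varepsilon}$. Together with (5), all queries have expected regret at most $\varepsilon\Psi$ once $C\varepsilon$ and $T$ are large. The required $T$ does not depend on the instance.

Adding these three bounds and (7) gives regret at most $\Psi$.

**Queries.** Fix an instance with $m\ge\varepsilon^{-5}$. By (8), the stages before the pause use $O(\varepsilon\ln(1/\varepsilon))\,T/f$ queries. Step 2 uses at most $(2/e+O(\varepsilon))\,T/f$. Lemma 9(2) gives $\mathbb E[1/s]\lesssim1/m$, so step 1 uses $O(\varepsilon)\,T/f$ in expectation.

Resuming ADE costs $O(T/(\varepsilon f))$ queries. It therefore suffices to show that ADE is resumed with probability $O(\varepsilon^2)+o(1)$.

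At the pause, $y_j^2\le Kf/(\varepsilon T)\to0$. By Lemmas 9 and 10 and the bound $\mathbb EV\lesssim\Psi$, the following hold with probability $1-O(m^{-2})-o(1)$:
$$S_j\subseteq\mathcal A_*,\qquad s\ge m/2,\qquad V\le\psi(y_j).$$
On this event $\hat A_j\le(m+1)\psi(y_j)\le4s\psi(y_j)$, so the test is run.

By Chebyshev's inequality, $|\theta-\mu^*|\le\varepsilon x$ except with probability $\varepsilon^2$. Given such a $\theta$, the clearing times are independent copies of a hitting time $\tau$ for a Gaussian walk with drift $-d$, where $|d-x/2|\le\varepsilon x$. The overshoot of this walk has bounded second moment. Wald's two identities give
$$\mathbb E\tau=\frac{1/x+O(1)}d,\qquad \mathrm{Var}(\tau)\lesssim\frac{1+\mathbb E\tau}{d^2}.$$
Since $x\to0$, the variable $x^2\tau$ has mean at most $2+5\varepsilon+o(1)$ and bounded variance. By Chebyshev's inequality, the limit in step 3 is exceeded with probability $O(1/(\varepsilon^2s))=O(\varepsilon^2)$. Taking $\varepsilon$ small in terms of $\eta$ completes the proof. ∎

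### B.4 Proof of Theorem 7

**The strategy.** Choose $T_0\ge16$ so that $\ln K\cdot\ln\ln t\le\ln t$ for all $t\ge T_0$. For the first $T_0$ rounds, run anytime UCB and query every reward. Its regret by round $T$ is $\lesssim\sum_{a\notin\mathcal A_*}\ln T/\Delta_a$ (Lattimore and Szepesvári, 2020, Theorem 8.1). We may thus assume $T>T_0$.

Then proceed in phases $n=1,2,\dots$, maintaining sets $[K]=S_1\supseteq\dots\supseteq S_{n+1}$. Let $2^v$ be the largest power of two dividing $n$. Phase $n$ has two steps.

1. For each stage $j\in\{1,\dots,n\}$ with $n-j<2^{v+1}$, in increasing order, recompute $S_{j+1}$ from $S_j$. Use Sift with any leader, accuracy $y_j$ and $\gamma=e^{-20p(n-j+1)}$.
2. Cycle through $S_{n+1}$ without querying. End the phase once a completed cycle brings the number of cycles to at least $\psi_t(y_n)/(My_n)$, where $t$ is the current round.

The sets do not depend on the clock, so we regard them as defined for all phases. Take $C_0\ge M$. Then phase $n$ lasts at least $4^n$ rounds, and the last phase $N$ begun by round $T$ satisfies $N\lesssim\ln T$.

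Stage $j$ is run in phase $j$, and then exactly once in each range $2^i\le n-j<2^{i+1}$, namely when $2^i$ divides $n$. Whenever a stage is rerun, so are all later stages. Hence the sets in phase $n$ come from a chain with $\gamma_j\le e^{-5p(n-j+1)}$. By Lemma 9(1), for suboptimal $b$ and $n\ge j_b$,
$$\Pr(b\in S_{j_b+1}\text{ in phase }n)\lesssim e^{-5p(n-j_b)}.\tag{11}$$

**Regret.** By round $T$, phase $n$ gives each arm at most $2\psi_T(y_n)/(My_n)$ unqueried plays. This bound grows by a factor between $4$ and $2^{p+1}$ per phase. Summing it directly for $n<j_b$, and with (11) for $n\ge j_b$, bounds the unqueried regret of arm $b$ by $O(\psi_T(\Delta_b)/M)$.

Define the *load* of $b$ as the sum of $(L+\ln K)/y_j^2$ over all calls containing $b$, up to phase $N$.

- At each stage $j\le j_b$, the values of $L$ sum to $\lesssim\ln T$, and there are $\lesssim\ln\ln T$ calls. By the choice of $T_0$, these stages contribute $\lesssim\ln T/\Delta_b^2$.
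- In phase $n$, stages $j>j_b$ contribute $\lesssim4^n\ln T$, and only on the event in (11). Their expected total is also $\lesssim\ln T/\Delta_b^2$.

By Lemma 8(1), the load bounds the queries to $b$ up to a constant. Choosing $M$ and then $C_0$ large proves the guarantee.

**Queries.** Constants may now depend on $M$. By Lemma 8(1), the queries after round $T_0$ are bounded by a constant times the suboptimal arms' loads plus
$$(m-1)\sum_{j\le N}(N-j+1)4^j\lesssim(m-1)4^N.$$
It remains to show that $\mathbb E4^N\lesssim\xi^{-2}$.

If phase $n$ ends at round $t\le T$, then $|S_{n+1}|\psi_t(y_n)\le Mty_n$. Since $\psi_t/t$ is nonincreasing, the same inequality holds with $T$ in place of $t$. When $y_n\le\xi$, regularity and the definition of $\xi$ turn it into
$$|S_{n+1}|\le Mm\,y_n^2/\xi^2.$$
Thus no phase with $y_n^2<\xi^2/(Mm)$ ends by round $T$, and $4^N\lesssim m/\xi^2$ always.

Moreover, the first phase with $y_n^2<\xi^2/(2M)$ ends by round $T$ only if $|S_{n+1}|<m/2$. By Lemma 9(2), this has probability $\lesssim m^{-2}$. Therefore $\mathbb E4^N\lesssim\xi^{-2}+m^{-2}\cdot m\xi^{-2}\lesssim\xi^{-2}$. ∎
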